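\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
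\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title[Exact constants in HDLSS eigenvalue estimation]{Exact Frobenius Constants in HDLSS Eigenvalue Estimation:\\ Harmonic Noise Reduction and the Cost of the Whole Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The error of noise-reduced principal component analysis scales with the Frobenius norm of the bulk covariance. We determine how much of this error is unavoidable. The data have independent sub-Gaussian factors, the sample size $n$ grows, and nothing is assumed about the dimension, the signal rank, the eigengaps, or the shape of the bulk. In units of $\norm{\Sigma}_\F/\sqrt n$, and apart from ordinary score variability, the minimax error is exactly $1/2$ for any fixed leading eigenvalue and exactly $1$ for all eigenvalues simultaneously. Both constants are the same at every confidence level between $1/2$ and $1$. Sequential and block noise reduction have constant $2$. The constant $1/2$ is reached by replacing the arithmetic mean of eigenvalue gaps in noise reduction with a recentered harmonic mean. The whole spectrum costs twice as much because the sizes of two nearby eigenvalue clusters cannot be counted, which we prove by coupling Dyson Brownian motions.
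\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
The eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of a covariance matrix $\Sigma$ are the variances of its principal components. In the high-dimension, low-sample-size (HDLSS) setting they are estimated from the eigenvalues $a_1\ge\dots\ge a_r$ of the dual sample covariance, where $r=n-1$. The many small population eigenvalues then push every $a_i$ upward \citep{HMN05,JM09}.

The noise-reduction methodology (NRM) of \citet{YA12,YA13} corrects this shift. It can be written as an arithmetic mean of gaps:
\begin{equation}\label{eq:nrm}
\wt\lambda_i=\frac1{r-i}\sum_{j>i}(a_i-a_j).
\end{equation}
\citet{Nak26} studies NRM and its block version (bNRM), $\wh\lambda_i^B=a_i-(r-m)^{-1}\sum_{j>m}a_j$, under sub-Gaussian factors with signal rank $m$. That paper identifies the bulk Frobenius norm $q_0=(\sum_{j>m}\lambda_j^2)^{1/2}$ as the scale of the remaining error, and finds the same scale for the cross-data-matrix method. We ask how much of this error comes from the methods and how much from the data. What is the smallest multiple of $q_0$ that an estimator can guarantee, and does the arithmetic mean in \eqref{eq:nrm} attain it?

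The order of magnitude is known from work on matrix sketching. Improving on \citet{AN13}, \citet{SW23} showed that the trace-centered eigenvalues of a Gaussian bilinear sketch with $r$ rows are, with probability at least $3/5$, all within $C\norm{\Sigma}_\F/\sqrt r$ of their targets. The dual covariance of Gaussian data is such a sketch. This is the closest result we know that holds for every spectrum, and its constant $C$ is unspecified.

Random matrix theory gives exact answers under more structure. Isolated clusters and supercritical spikes are estimated consistently through the empirical Stieltjes transform \citep{Mes08,BD12}, and \citet{JLXZZ25} treat spikes when $\log d\asymp\log n$. Over a flat bulk, a spike below the threshold of \citet{BBP05} cannot be detected consistently, although tests retain nontrivial power \citep{OMH13}. Estimators of general spectra \citep{LW15,KV17} are analyzed under averaged losses, which do not control individual eigenvalues.

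\subsection{Contributions}
There are three main results.
\begin{enumerate}
\item A regularized harmonic mean of the gaps estimates each fixed $\lambda_i$ within $(\frac12+\eps)q_0/\sqrt r+O_p(\lambda_i/\sqrt r)$, for every fixed $m\ge i$ and without knowing $m$. The exact constant for NRM and bNRM is $2$ (Theorem~\ref{thm:lead}).
\item All $d$ eigenvalues can be estimated simultaneously within $(1+\eps)\norm{\Sigma}_\F/\sqrt r+O_p(\lambda_1/\sqrt r)$ (Theorem~\ref{thm:all}).
\item Neither $1/2$ nor $1$ can be lowered, even for Gaussian data and even if the required success probability is only slightly above $1/2$ (Theorem~\ref{thm:lower}).
\end{enumerate}
If the success probability must tend to one, the lower bound $1/2$ already follows from the contiguity result of \citet{OMH13}. At a fixed confidence level more is needed. We show that small changes to the unknown bulk remove all power from every test.

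\section{Model, regime, and notation}\label{sec:setup}
\subsection{Dual representation}
\begin{assumption}[SG-I]\label{ass:sgi}
The observations are $x_k=H\diag(\lambda_1,\dots,\lambda_d)^{1/2}z_k$, $k\le n$, with $H$ orthogonal. The coordinates $z_{jk}$ are independent with mean zero, variance one, and $\norm{z_{jk}}_{\psi_2}\le K$.
\end{assumption}
This is the model of \citet{Nak26}, and it is in force throughout. Let $X=[x_1,\dots,x_n]$, and let the columns of $Q\in\R^{n\times r}$ be an orthonormal basis of $\mathbf 1_n^\perp$. The vectors $g_j=Q^\top(z_{j1},\dots,z_{jn})^\top$ are independent, with $\E g_jg_j^\top=I_r$. On $\mathbf 1_n^\perp$ the dual sample covariance is
\begin{equation}
A=\frac1rQ^\top X^\top XQ=\frac1r\sum_{j=1}^d\lambda_jg_jg_j^\top .
\end{equation}
Its eigenvalues are $a_1\ge\dots\ge a_r\ge0$. Put
\begin{equation}
\tau=\tr\Sigma,\qquad \sigma_i^2=\frac1r\sum_{j\ge i}\lambda_j^2,\qquad \sigma=\sigma_1=\frac{\norm\Sigma_\F}{\sqrt r}.
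\end{equation}
For $i\le m$ we have $\sigma_i\le(q_0+\sqrt m\,\lambda_i)/\sqrt r$, so bounds in terms of $\sigma_i$ give bounds in terms of $q_0$.

\subsection{Asymptotic regime}
Limits are taken along an arbitrary sequence of models with $n\to\infty$ and $K$ fixed. The dimension and the spectrum may depend on $n$ in any way, so the joint HDLSS regime $n/d\to0$ is included. For a fixed index $i$ with $\lambda_i>0$, call the sequence \emph{diffuse at $i$} if $\lambda_i/(\sigma_i\sqrt r)\to0$. For $i=1$ this is the non-strongly spiked model of \citet{AY18}.

Every subsequence has a further subsequence that is diffuse at $i$ or satisfies $\sigma_i=O(\lambda_i/\sqrt r)$. To prove that an error is at most $c\sigma_i+O_p(\lambda_i/\sqrt r)$, it therefore suffices to show:
\begin{description}
\item[(R1)] the error is $O_p(\sigma_i)$ along every sequence;
\item[(R2)] along sequences diffuse at $i$, it is at most $c\sigma_i$ with probability tending to one.
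\end{description}

\subsection{Notation table}
Table~\ref{tab:notation} defines the remaining quantities. There $\ell\in[0,\infty)^d$ is a candidate spectrum, and the subscript $\lambda$ refers to the true one. We write $\CC^+$ for the open upper half-plane.
\begin{table}[ht]
\centering
\caption{Notation.}\label{tab:notation}
\small
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$\bar a,\ \wh\sigma^2$ & mean and variance of $a_1,\dots,a_r$ (divisor $r$)\\
$\bar a_i,\ \wh\sigma_i^2$ & mean and variance of $a_{i+1},\dots,a_r$ (divisor $r-i$)\\
$A_\ell$ & $r^{-1}\sum_j\ell_jg_jg_j^\top$\\
$\nu_\ell$ & the measure $r^{-1}\sum_j\ell_j^2\delta_{\ell_j}$; thus $\nu_\lambda(\R)=\sigma^2$\\
$G_\ell(w),\ T_\ell(w)$ & $\int(w-t)^{-1}d\nu_\ell(t)$ and $\int\abs{w-t}^{-2}d\nu_\ell(t)$\\
$\psi_\ell(w)$ & $r^{-1}\sum_j\ell_j+w+G_\ell(w)$\\
$\cN_\ell(x),\ \wh\cN(x)$ & $\#\{j:\ell_j>x\}$ and $\#\{j:a_j-\bar a>x\}$\\
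\bottomrule
\end{tabular}
\end{table}

\section{Concentration and random matrix tools}\label{sec:tools}
Integrating the Hanson--Wright inequality \citep{RV13} gives, for every complex $r\times r$ matrix $M$ and every $p\ge1$,
\begin{equation}\label{eq:hw}
\norm{g_j^\top Mg_j-\tr M}_{L^p}\le C_{p,K}\norm M_\F .
\end{equation}

\begin{lemma}[Bulk summaries]\label{lem:bulk}
Let $E=A-(\tau/r)I$. Then $\E(\bar a-\tau/r)^2\le C\sigma^2/r^2$,
\[
r^{-1}\norm E_\F^2=\sigma^2\{1+O_p(r^{-1/2})\},\qquad \norm E_\op=O_p(\sigma+\lambda_1).
\]
In particular $\wh\sigma/\sigma\to1$ in probability.
\end{lemma}
\begin{proof}
Write $E=r^{-1}\sum_j\lambda_jY_j$ with $Y_j=g_jg_j^\top-I$. By \eqref{eq:hw}, $\E(\tr Y_j)^2\le Cr$, which gives the first claim. Also $\E\abs{\norm{Y_j}_\F^2-r^2}\le Cr^{3/2}$, while the variables $\tr(Y_jY_k)$, $j<k$, are centered and uncorrelated with variance at most $Cr^2$. Expanding $\norm E_\F^2$ gives the second claim. For a unit vector $u$, Hanson--Wright bounds $\abs{u^\top Eu}=r^{-1}\abs{\sum_j\lambda_j\{(u^\top g_j)^2-1\}}$ by $C(\sigma+\lambda_1)$ outside probability $2e^{-3r}$. A union bound over a $\frac14$-net of size $9^r$ gives the third.
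\end{proof}

The next lemma collects published results used only for the lower bounds. Let $W$ be an $N\times N$ GOE matrix, with variance $1/N$ off the diagonal and $2/N$ on it. For a probability measure $\mu$, let $\mu_t$ be its free convolution with the semicircle law of variance $t$. For $z\in\CC^+$, the transform $m_t(z)=\int(z-s)^{-1}d\mu_t(s)$ is the unique solution with negative imaginary part of
\begin{equation}\label{eq:pastur}
m=\int\frac{d\mu(s)}{z-tm-s}.
\end{equation}

\begin{lemma}[Deformed GOE]\label{lem:goe}
Let $\mu$ be centered, and let $D$ be diagonal with spectral distribution $\mu^N$ within $O(1/N)$ of $\mu$ in total variation. Suppose both measures are supported in a compact interval $I$. Suppose also that, for some $t_0\in(0,1)$ and $\varpi>0$, we have $t_0\int(x-s)^{-2}d\mu(s)\ge1+\varpi$ on $I$, and likewise for $\mu^N$ when $N$ is large.
\begin{enumerate}
\item[(a)] For $t\ge0$, the spectral distribution of $D+\sqrt tW$ converges to $\mu_t$ in probability.
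\item[(b)] For $t\in[t_0,1]$ and large $N$, each of $\mu_t$ and $\mu_t^N$ is supported on one interval. On it the density is at least a constant times the square root of the distance to the nearer endpoint, uniformly in $t$ and $N$. For each such $t$, with probability tending to one, every eigenvalue of $D+\sqrt tW$ is within $N^{-1/2}$ of the corresponding quantile of $\mu_t^N$.
\item[(c)] Started from the ordered entries of $D$, the system
\begin{equation}\label{eq:dbm}
dx_j=\sqrt{2/N}\,dB_j+\frac1N\sum_{k\ne j}\frac{dt}{x_j-x_k},
\end{equation}
with independent standard Brownian motions $B_j$, has a continuous strong solution that is strictly ordered for $t>0$. At time $t$ it has the law of the spectrum of $D+\sqrt tW$.
\end{enumerate}
\end{lemma}
Part (a) is due to \citet{Pas72}, part (b) to \citet[Section~3]{LSSY16}, and part (c) is in \citet[Section~4.3]{AGZ10}.

\section{Dimension-free separation of the dual spectrum}\label{sec:sep}
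Both upper bounds use a version of the exact separation theorem of \citet{BS99} that is uniform in the dimension and the spectrum. We add one factor at a time while moving the spectral parameter. This idea comes from the barrier method \citep{BSS12,SV13,CT18}.

\begin{theorem}[Separation]\label{thm:sep}
For $\eps\in(0,1)$ there are $C$ and $r_0$, depending only on $\eps$ and $K$, with the following property. Let $r\ge r_0$, $\ell\in[0,\infty)^d$, and $w\in\CC\setminus\{0,\ell_1,\dots,\ell_d\}$. Put
\[
\kappa_j=\frac{\ell_j}{\sqrt r\,(w-\ell_j)},\qquad T=T_\ell(w)=\sum_j\abs{\kappa_j}^2,\qquad \delta=\frac1r+\max_j\abs{\kappa_j},
\]
and suppose $T\le1-\eps$. With probability at least $1-CT\delta$, the matrix $\psi_\ell(w)I-A_\ell$ is invertible and
\begin{equation}\label{eq:trace}
\Bigl|\frac wr\tr\{\psi_\ell(w)I-A_\ell\}^{-1}-1\Bigr|\le r^{-1/2}.
\end{equation}
If $w>0$, then on the same event exactly $\cN_\ell(w)$ eigenvalues of $A_\ell$ exceed $\psi_\ell(w)$.
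\end{theorem}
\begin{proof}
Let $\beta_j=\ell_j/(w\sqrt r)$ and
\[
J_k=\Bigl(\sqrt r+\sum_{j\le k}\kappa_j\Bigr)I-\sum_{j\le k}\beta_jg_jg_j^\top,
\qquad\text{so that}\qquad J_d=\frac{\sqrt r}w\{\psi_\ell(w)I-A_\ell\}.
\]
Each $J_k$ is symmetric and normal. We follow $B=J_k^{-1}$ through
\[
e=\tr B-\sqrt r,\qquad v=\norm B_\F^2,\qquad f=\norm{B^2}_\F^2,\qquad h=\frac1v-1+\sum_{j\le k}\abs{\kappa_j}^2 .
\]
Initially $e=h=0$, $v=1$, and $f=1/r$.

\emph{One step.} Suppose $\abs e\le1$ and $v\le2/\eps$, and let $g,\kappa,\beta$ belong to the next factor. Primes denote updated quantities, and expectations are conditional on the earlier factors. Put $y=Bg$, $\xi=g^\top Bg-\sqrt r$, and $Z=1+\abs\xi+\norm y^2$. By \eqref{eq:hw}, every moment of $Z$ is bounded. Call the step good if $\abs\kappa Z\le c_0$, where $c_0=c_0(\eps)$ is small. We have
\begin{equation}\label{eq:det}
1-\beta g^\top Bg=(1-\ell_{k+1}/w)(1-\kappa\xi).
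\end{equation}
At a good step the Sherman--Morrison formula therefore gives
\[
\wt B:=(J_k-\beta gg^\top)^{-1}=B+\frac{\kappa}{1-\kappa\xi}yy^\top,\qquad
\abs\kappa\norm{\wt B}_\F\le\tfrac12,\qquad B'=\wt B(I+\kappa\wt B)^{-1}.
\]
Expanding in $\kappa$, with $\norm\cdot_1$ the trace norm,
\begin{equation}\label{eq:expand}
\begin{gathered}
\Delta:=B'-B=\kappa U+\kappa^2V+R,\qquad \norm R_1\le C\abs\kappa^3Z^3,\\
U=yy^\top-B^2,\qquad V=\xi yy^\top-Byy^\top-yy^\top B+B^3 .
\end{gathered}
\end{equation}
Here $\norm U_1\le CZ$ and $\norm V_1\le CZ^2$. At a step that is not good we set $B'=B$. Then \eqref{eq:expand} still holds, because $\abs\kappa Z>c_0$.

We freeze all quantities after the first step that is not good, or that produces $\abs e>1$ or $v>2/\eps$. In every case $\norm\Delta_1\le C$. Hence $v\ge\abs{\tr B}^2/r\ge1/2$ throughout, once $r_0$ is large.

\emph{Conditional moments.} We have $\E U=0$ and $\E V=B(eI+M)B$, where
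\[
M=\E\{(g^\top Bg-\tr B)gg^\top\}-B .
\]
Testing $M$ against an arbitrary matrix and using Cauchy--Schwarz with \eqref{eq:hw} shows that $\norm M_\F\le C$. Consequently
\[
\abs{\tr\E V}\le C(\abs e+\sqrt f),\qquad \abs{\langle B,\E V\rangle}\le C\sqrt f,\qquad
\abs{\langle B^2,B\,\E V\rangle}+\abs{\langle B^2,\E V\,B\rangle}\le Cf .
\]
Normality of $B$ and \eqref{eq:hw} also give
\[
\E\abs{\tr U}^2+\E\abs{\langle B,U\rangle}^2+\E\norm{BU}_\F^2\le Cf,\qquad
\E\norm U_\F^2=\E\norm y^4-f=v^2+O(f).
\]
Expand $f'=\norm{B^2+B\Delta+\Delta B+\Delta^2}_\F^2$, using $\abs{\langle B^2,\Delta^2\rangle}\le\norm{B\Delta}_\F^2$. This yields
\begin{equation}\label{eq:f}
\E f'\le(1+C\abs\kappa^2)f+C\abs\kappa^3 .
\end{equation}
From $e'-e=\tr\Delta$ and $v'-v=2\re\langle B,\Delta\rangle+\norm\Delta_\F^2$ we obtain
\begin{gather*}
\abs{\E(e'-e)}\le C\abs\kappa^2(\abs e+\sqrt f+\abs\kappa),\qquad
\E(v'-v)=\abs\kappa^2\{v^2+O(\sqrt f+\abs\kappa)\},\\
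\E\abs{e'-e}^2+\E(v'-v)^2\le C\abs\kappa^2(f+\abs\kappa^2).
\end{gather*}
In $h'-h=\abs\kappa^2-(v'-v)/v^2+(v'-v)^2/(v^2v')$, the leading terms cancel in expectation. Therefore
\begin{equation}\label{eq:eh}
\E(\abs{e'}^2+h'^2)\le(1+C\abs\kappa^2)(\abs e^2+h^2)+C\abs\kappa^2(f+\abs\kappa).
\end{equation}

\emph{Iteration.} Now take full expectations. Since $T\le1$, \eqref{eq:f} gives $\E f\le C\delta$ at every step. Then \eqref{eq:eh} gives $\E(\abs e^2+h^2)\le CT\delta$ at the end. If $v>2/\eps$ then $h<-\eps/2$, so by Markov's inequality a threshold is crossed with probability at most $CT\delta$. Some step fails to be good with probability at most $C\sum_j\abs{\kappa_j}^3\le CT\delta$. Outside these events $\abs{\tr J_d^{-1}-\sqrt r}\le1$, which is \eqref{eq:trace}.

Finally, let $w>0$. Subtracting $\beta gg^\top$ from $J_k$ creates at most one negative eigenvalue. It creates one exactly when the determinant ratio \eqref{eq:det} is negative, which at a good step means $\ell_{k+1}>w$. Adding $\kappa I$ then changes no signs, because $\abs\kappa\norm{\wt B}_\op<1$. Thus $J_d$ has $\cN_\ell(w)$ negative eigenvalues.
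\end{proof}

\section{Harmonic noise reduction for leading eigenvalues}\label{sec:lead}
\begin{definition}[Harmonic noise reduction]
Fix $\eps\in(0,1/2]$, put $\eta_i=\eps^2\wh\sigma_i$, and define
\begin{equation}\label{eq:hnr}
\mathcal H_i=\Bigl\{\frac1{r-i}\sum_{j>i}\frac1{a_i-a_j+\eta_i}\Bigr\}^{-1},\qquad
\wh\lambda_i^H=\mathcal H_i-\eta_i-\frac{\wh\sigma_i}2 .
\end{equation}
If $\wh\sigma_i=0$, put $\wh\lambda_i^H=\wt\lambda_i$.
\end{definition}
Without regularization, $\mathcal H_1$ is essentially the estimator of \citet{BD12} for a supercritical spike. We show that for an arbitrary spectrum $\mathcal H_i$ lies, up to small errors, in $[\lambda_i,\lambda_i+\sigma_i]$. The last term in \eqref{eq:hnr} recenters this interval.

\begin{theorem}[Leading eigenvalues]\label{thm:lead}
Fix $i\le m$. Along every sequence of models with $\lambda_i>0$,
\begin{equation}\label{eq:lead}
\abs{\wh\lambda_i^H-\lambda_i}\le\bigl(\tfrac12+3\eps\bigr)\sigma_i+O_p(\lambda_i/\sqrt r).
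\end{equation}
The estimators $\wt\lambda_i$ and $\wh\lambda_i^B$ satisfy such a bound with every constant larger than $2$ in place of $\frac12+3\eps$, and with no constant smaller than $2$.
\end{theorem}
\begin{proof}
Rescale so that $\sigma_i=1$; then $\lambda_i\le\sqrt r$. Let $A^{(k)}=r^{-1}\sum_{j\ge k}\lambda_jg_jg_j^\top$, let $c_1\ge\dots\ge c_r$ be the eigenvalues of $A^{(i)}$, and put $\theta=r^{-1}\sum_{j\ge i}\lambda_j$. Write $\psi$ and $T$ for the functions attached to $(\lambda_j)_{j\ge i}$, and $\Gamma=[g_1,\dots,g_i]$.

\emph{Mean and variance.} Interlacing gives $c_j\le a_j\le c_{j-i+1}$ for $j\ge i$. So for monotone $\phi$, the sums $\sum_{j>i}\phi(a_j)$ and $\sum_j\phi(c_j)$ differ by at most $i\max_j\abs{\phi(c_j)}$. Apply this to $x-\theta$ and to the squares of its positive and negative parts. Lemma~\ref{lem:bulk} for $A^{(i)}$ gives
\begin{equation}\label{eq:meanvar}
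\bar a_i=\theta+O_p\{(1+\lambda_i)/r\},\qquad \wh\sigma_i^2=1+O_p(r^{-1/2}+\lambda_i^2/r).
\end{equation}
The first relation also holds for $\bar a_m$, so bNRM needs no separate treatment.

\emph{The arithmetic mean.} We have $A\succeq\lambda_i\Gamma\Gamma^\top/r+A^{(i+1)}$ and $\Gamma^\top\Gamma/r=I_i+O_p(r^{-1/2})$. By independence and \eqref{eq:hw}, the compression of $A^{(i+1)}$ to the range of $\Gamma$ is $(\theta-\lambda_i/r)I+O_p(r^{-1/2})$. The min--max principle gives
\[
a_i\ge\theta+\lambda_i-O_p\{(1+\lambda_i)/\sqrt r\}.
\]
Next apply Theorem~\ref{thm:sep} to $A^{(i)}$ at $w=\lambda_i+M$, where $M\ge M_0>1$ and hence $T\le M^{-2}$. Outside probability $C_{M_0}M^{-2}(1/r+\lambda_i/\sqrt r)$,
\[
a_i\le c_1<\psi(w)\le\theta+\lambda_i+M+1/M .
\]
Large $M$ gives (R1) for $\wt\lambda_i=a_i-\bar a_i$. Taking $M$ near $1$ gives (R2) with any constant above $2$.

For Gaussian data with $\Sigma=I_d$ and $d/n\to\infty$, the spectral distribution of $(A-\bar aI)/\sigma_i$ tends to the semicircle law on $[-2,2]$ \citep{BY88}, while $\lambda_i/\sigma_i\to0$. So no constant below $2$ is valid.

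\emph{The harmonic mean: (R1).} Consider numbers $x_j\ge\eta>0$ with mean $\bar x$. Averaging the identity
\[
\frac1x=\frac1{\bar x}-\frac{x-\bar x}{\bar x^2}+\frac{(x-\bar x)^2}{\bar x^2x}
\]
shows that their arithmetic and harmonic means differ by at most their variance divided by $\eta$. Thus $\abs{\wh\lambda_i^H-\wt\lambda_i}\le(\eps^{-2}+\frac12)\wh\sigma_i$, and (R1) follows.

For (R2), assume $\lambda_i^2/r\to0$. Then $\wh\sigma_i\to1$ in probability. The assertions below hold with probability tending to one, beginning with $\eps^2/2\le\eta_i\le2\eps^2$.

\emph{Upper bound on $\mathcal H_i$.} Put $w_1=\lambda_i+1+\eps/2$ and $w_2=w_1+2\eps$. For $w>\lambda_i$ we have $\psi'(w)=1-T(w)\ge1-(w-\lambda_i)^{-2}$. Hence
\[
\psi(w_2)-\psi(w_1)\ge\int_0^{2\eps}\{1-(1+s)^{-2}\}\,ds=\frac{4\eps^2}{1+2\eps}\ge2\eps^2 .
\]
Theorem~\ref{thm:sep} at $w_1$ gives $a_i\le c_1<\psi(w_1)$, so $a_i+\eta_i\le\psi(w_2)$. By \eqref{eq:trace} at $w_2$,
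\[
\frac{r-i}{\mathcal H_i}\ge\sum_{j>i}\frac1{\psi(w_2)-c_j}\ge\frac r{w_2}(1-r^{-1/2})-\frac i{2\eps^2}.
\]
Since $w_2^2/r\to0$, this gives $\mathcal H_i\le\lambda_i+1+5\eps/2+o(1)$.

\emph{Lower bound on $\mathcal H_i$.} Put $\eta=\eps^2/2$ and $w=\lambda_i-\eta$. We prove $\mathcal H_i\ge w-o(1)$, and may assume $w>0$. Form $A_0$ from $A^{(i+1)}$ by lowering its $i-1$ largest eigenvalues to its $i$th. Let $c_1'\ge\dots\ge c_r'$ be the eigenvalues of $A_0$. Their variance is $O_p(1)$ by Lemma~\ref{lem:bulk}. Moreover $a_i\ge c_1'$, and $a_{j+i}\le c_j'$ for $i\le j\le r-i$.

Define $u>c_1'$ by $\tr R=r/w$, where $R=(uI-A_0)^{-1}$. We claim that $u\le a_i+\eta$. This is clear if $u\le c_1'+\eta$. Otherwise the numbers $x_j=u-c_j'$ exceed $\eta$ and have harmonic mean $w\le\bar x$. Then $w/x_j\le1+\abs{x_j-\bar x}/\eta$, so $\norm{wR}_\F=O_p(\sqrt r)$. Since $R$ is independent of $\Gamma$,
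\[
\frac{\lambda_i}r\Gamma^\top R\Gamma=\frac{\lambda_i}w\{I_i+O_p(r^{-1/2})\}\succ I_i ,
\]
where we used $\lambda_i/w\ge1+\eta/\lambda_i$ and $\sqrt r/\lambda_i\to\infty$. Therefore $uI-A_0-\lambda_i\Gamma\Gamma^\top/r$ has $i$ negative eigenvalues. This gives $a_i>u$ and proves the claim.

The claim implies $a_i+\eta_i-a_{j+i}\ge u-c_j'$ for $i\le j\le r-i$. Hence $(r-i)/\mathcal H_i\le r/w+i/\eta$, and $\mathcal H_i\ge w-o(1)$. Subtracting $\eta_i+\wh\sigma_i/2=\eps^2+\frac12+o_p(1)$ from the two bounds on $\mathcal H_i$ proves (R2).
\end{proof}

\section{From leading eigenvalues to the whole spectrum}\label{sec:all}
The data give two kinds of information about interior eigenvalues. The resolvent determines $\nu_\lambda$ approximately, and counts can be read off wherever $\nu_\lambda$ has little mass nearby. We combine the two.

\subsection{Counts at quiet points}
Fix $\gamma\in(0,1/4]$ and put $p=\gamma^3/100$. Call $x\in\gamma\Z\cap[1,\infty)$ \emph{quiet} for $\ell$ if $\nu_\ell([x-1-\gamma,x+1+\gamma])\le p$. Let
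\[
F_\ell(x)=\int\frac{x-t}{\max\{1,(x-t)^2\}}\,d\nu_\ell(t).
\]
We say that $\ell$ \emph{matches the counts} if, at every quiet $x$,
\begin{equation}\label{eq:counts}
\cN_\ell(x+\gamma)\le\wh\cN(y)\le\cN_\ell(x-\gamma)\qquad\text{whenever }\abs{y-x-F_\ell(x)}\le\gamma^2/10 .
\end{equation}

\begin{lemma}\label{lem:counts}
If $\sigma\le1$, the true spectrum matches the counts outside probability $C_{\gamma,K}(1/r+\lambda_1/\sqrt r)$.
\end{lemma}
\begin{proof}
We may assume $r$ is large. Fix a quiet $x$ and let $I=[x-1-\gamma,x+1+\gamma]$. Form $\ell^\pm$ by moving each $\lambda_j\in(x-\gamma,x+\gamma]$ to $x\pm\gamma$, and put $w^\pm=x\mp\gamma/2$. Then
\[
A_{\ell^-}\preceq A\preceq A_{\ell^+},\qquad \cN_{\ell^\pm}(w^\pm)=\cN_\lambda(x\mp\gamma).
\]
At most $2rp$ entries move, and none grows by more than a factor $5/3$. So the trace changes by at most $rp$, and $\nu_{\ell^\pm}(I)\le3p$. All entries of $\ell^\pm$ are at distance at least $\gamma/2$ from $w^\pm$. Hence
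\[
T_{\ell^\pm}(w^\pm)\le(1+\gamma/2)^{-2}+12p/\gamma^2\le1-\gamma/2 .
\]
The function $w\mapsto w+\int_{I^c}(w-t)^{-1}d\nu_\lambda(t)$ has derivative at least $\gamma/2$ on $\abs{w-x}\le\gamma/2$. At $x$ it is within $p$ of $x+F_\lambda(x)$. At $w^\pm$ it is within $p+6p/\gamma$ of $\psi_{\ell^\pm}(w^\pm)-\tau/r$. These errors total at most $0.07\gamma^2$, so
\[
\psi_{\ell^+}(w^+)+0.18\gamma^2\le\tau/r+x+F_\lambda(x)\le\psi_{\ell^-}(w^-)-0.18\gamma^2 .
\]
Thus \eqref{eq:counts} holds at $x$ if $\abs{\bar a-\tau/r}\le0.08\gamma^2$ and the conclusion of Theorem~\ref{thm:sep} holds for both pairs $(\ell^\pm,w^\pm)$.

The first event does not depend on $x$ and fails with probability $O(r^{-2})$. For the others, $\delta\le C(1/r+\lambda_1/\sqrt r)$ and $T\le C\int\{1+(x-t)^2\}^{-1}d\nu_\lambda(t)$. The last expression has a bounded sum over $x\in\gamma\Z$, so a union bound finishes the proof.
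\end{proof}

Let $\check\lambda_i=\max(a_i-\bar a,0)$ for $i\le r$, and $\check\lambda_i=0$ for $i>r$. This is the estimator of \citet{SW23}, truncated at zero. We use it as a pilot and need their rate under SG-I.

\begin{corollary}\label{cor:pilot}
For $M\ge80$, we have $\max_i\abs{\check\lambda_i-\lambda_i}\le2M\sigma$ outside probability $C_K\{1/r+\lambda_1/(M\sigma\sqrt r)\}$.
\end{corollary}
\begin{proof}
Rescale so that $\sigma=1/M$, and take $\gamma=1/4$. Every grid point $x\ge1$ is then quiet, and $\abs{F_\lambda}\le p$. Suppose $\abs{\check\lambda_i-\lambda_i}>2$. Then \eqref{eq:counts} fails at any grid point $x$ with $x-\min(\check\lambda_i,\lambda_i)\in[1,5/4]$. Apply Lemma~\ref{lem:counts}.
\end{proof}

\subsection{Admissible spectra}
Define
\[
\wh G(z)=z-\Bigl\{\frac1r\sum_j\frac1{z+\bar a-a_j}\Bigr\}^{-1}.
\]
This rational function has simple real poles with positive residues, and $z\wh G(z)\to\wh\sigma^2$ at infinity. It is therefore the Cauchy transform of a measure of mass $\wh\sigma^2$. If $\wh\sigma\le1$, it is $\frac49$-Lipschitz on $\{\im z\ge3/2\}$.

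\begin{definition}
Suppose $\wh\sigma\le1$, and let $\rho>0$. A nonincreasing $\ell\in[0,\infty)^d$ is \emph{$\rho$-admissible} if it matches the counts, $\nu_\ell(\R)\le1$, $\max_i\abs{\ell_i-\check\lambda_i}\le160$, and
\begin{equation}\label{eq:fit}
\bigl|\wh G\{w+G_\ell(w)\}-G_\ell(w)\bigr|\le\rho\qquad\text{for }\im w=2,\ \re w\in\rho\Z\cap[0,\ell_1+1].
\end{equation}
\end{definition}
Condition \eqref{eq:fit} is an empirical form of \eqref{eq:pastur}; a related identity in free probability is due to \citet{BN08}. The next statement is deterministic.

\begin{proposition}[Diameter of the admissible set]\label{prop:diam}
There is $\rho=\rho(\gamma)>0$ such that, for all $r$ and $d$ and all data with $\wh\sigma\le1$, any two $\rho$-admissible spectra satisfy $\max_i\abs{\ell_i-\ell_i'}\le2+5\gamma$.
\end{proposition}
\begin{proof}
Otherwise there is a sequence of counterexamples with $\rho\to0$ and $\ell_i>\ell_i'+2+5\gamma$, where $i$ may vary. Put $L=1+2\gamma$ and choose $x\in\gamma\Z\cap[\ell_i'+L,\ell_i'+L+\gamma)$. Then $x\ge L$ and
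\begin{equation}\label{eq:contra}
\cN_\ell(x+L)\ge i>\cN_{\ell'}(x-L).
\end{equation}
Along a subsequence, $1/x\to\beta\in[0,1/L]$, and the translates of $\nu_\ell$ and $\nu_{\ell'}$ by $-x$ converge vaguely to measures $\nu$ and $\nu'$ of mass at most one.

On $\im w=2$ we have $\abs{G_\ell},\abs{G_{\ell'}}\le1/2$. Subtracting the two instances of \eqref{eq:fit} gives $\abs{G_\ell-G_{\ell'}}\le2\rho+\frac49\abs{G_\ell-G_{\ell'}}$ at the grid points with $\re w\in[\ell_i',\ell_i'+1]$. So the Cauchy transforms of $\nu$ and $\nu'$ agree on a segment, and $\nu=\nu'$.

Let $y\in\gamma\Z$ satisfy $y\ge0$ and $\nu([y-1-\gamma,y+1+\gamma])<p$. Eventually $x+y$ is quiet for both spectra. Also $F_\ell(x+y)-F_{\ell'}(x+y)\to0$, because the kernel of $F$ is continuous and vanishes at infinity. By \eqref{eq:counts}, eventually
\begin{equation}\label{eq:compare}
\cN_\ell(x+y+\gamma)\le\cN_{\ell'}(x+y-\gamma).
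\end{equation}
This applies to every large grid point $y$, since $\nu$ is finite. Together with \eqref{eq:contra} it gives
\[
\#\{j:\ell_j-x\in(L,y+\gamma]\}>\#\{j:\ell_j'-x\in(-L,y-\gamma]\}.
\]
After multiplication by $x^2/r$, each count is the integral of $(1+t/x)^{-2}$ against the translated measure. Passing to the limit,
\[
\int_{[L,y+\gamma]}\frac{d\nu(t)}{(1+\beta t)^2}\ge\int_{(-L,y-\gamma)}\frac{d\nu(t)}{(1+\beta t)^2}.
\]
Hence $\frac14\nu((-L,L))\le\nu([y-\gamma,y+\gamma])$. Letting $y\to\infty$ shows that $\nu((-L,L))=0$. So \eqref{eq:compare} also holds for $y=0$, which contradicts \eqref{eq:contra}.
\end{proof}

To define the estimator, let $s$ be the smallest integer power of $1+\gamma$ that is at least $(1+\gamma)\wh\sigma$, and measure all eigenvalues in units of $s$. Let $\wh\lambda_i^*$ be the midpoint of the range of $\ell_i$ over all $\rho(\gamma)$-admissible spectra. If there are none, put $\wh\lambda_i^*=\check\lambda_i$.

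\begin{theorem}[Whole spectrum]\label{thm:all}
Given $\eps>0$, choose $\gamma$ with $(1+5\gamma/2)(1+\gamma)^3\le1+\eps$. Along every sequence of models with $\Sigma\ne0$,
\begin{equation}
\max_{1\le i\le d}\abs{\wh\lambda_i^*-\lambda_i}\le(1+\eps)\frac{\norm\Sigma_\F}{\sqrt r}+O_p(\lambda_1/\sqrt r).
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:bulk}, $\sigma\le s\le(1+\gamma)^3\sigma$ with probability tending to one. By construction $\abs{\wh\lambda_i^*-\check\lambda_i}\le160s$, so Corollary~\ref{cor:pilot} gives (R1).

By Proposition~\ref{prop:diam}, (R2) follows if the true spectrum is admissible with probability tending to one. The stated range contains at most four possible values of $s$, so we may treat the unit as deterministic. In this unit $\sigma\le1$ and $\lambda_1/\sqrt r\to0$. Lemma~\ref{lem:counts} and Corollary~\ref{cor:pilot} give all the conditions except \eqref{eq:fit}.

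At the points $w$ in \eqref{eq:fit} we have $T_\lambda(w)\le1/4$, $\sum_wT_\lambda(w)\le C_\rho$, and $\delta\le1/r+\lambda_1/\sqrt r$. So \eqref{eq:trace} holds at all of them with probability tending to one. On that event,
\[
\wh G\{w+G_\lambda(w)+\tau/r-\bar a\}=G_\lambda(w)+\tau/r-\bar a+O(\abs w/\sqrt r).
\]
Here $\abs w\le\lambda_1+3$ and $\bar a-\tau/r=o_p(1)$. The Lipschitz bound for $\wh G$ now gives \eqref{eq:fit}.
\end{proof}

\section{Both constants are optimal}\label{sec:lower}
Fix $\alpha\in(0,1)$ and consider two configurations:
\[
\text{(I)}\quad\mu=\delta_0,\ b=0;\qquad\qquad
\text{(II)}\quad\mu=\tfrac12(\delta_{-\alpha}+\delta_\alpha),\ b=-\alpha .
\]
Let $N$ run through the powers of two, and let $D_0$ be an $N\times N$ diagonal matrix with spectral distribution $\mu$. Raising one entry from $b$ to $\alpha$ creates a spike in (I). In (II) it transfers an eigenvalue between two clusters. We show that either move can be concealed.

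The proof uses the coupling of \citet{BEYY16} and a Nash-type decay estimate in the spirit of \citet{EY15}. Eigenvalue dynamics were also used by \citet{CL26} to rule out spectral tests against a pure GOE null.

\begin{proposition}[Concealing one eigenvalue]\label{prop:hide}
In either configuration and for every $\eps>0$, there are finite lists $h_1,\dots,h_J$ and $h_1',\dots,h_J'$ in $[b,b+\eps]$ with the following property. Form $D$ from $D_0$ by replacing $J$ entries equal to $b$ with $h_1,\dots,h_J$. Form $D'$ by replacing $J+1$ such entries with $h_1',\dots,h_J',\alpha$. For all large $N$, the laws of the spectra of $D+W$ and $D'+W$ are within $\eps$ in total variation.
\end{proposition}
\begin{proof}
Assume $\eps<\alpha$. Fix $\alpha^2<t_0<t_1<t_2<1$, and let $\eps'>0$ be chosen at the end. On $[b,\alpha]$ we have $\int(x-s)^{-2}d\mu(s)\ge\alpha^{-2}$. Hence Lemma~\ref{lem:goe} applies to $D$ and $D'$, and
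\[
\mathcal U=\Bigl\{\omega\in\CC:t_0\int\abs{\omega-s}^{-2}d\mu(s)>1\Bigr\}
\]
is an open neighborhood of $[b,\alpha]$.

\emph{Choice of the lists.} The function $\log\{(\omega-\alpha)/(\omega-b)\}$ is analytic off $[b,\alpha]$ and vanishes at infinity. By Runge's theorem, outside a thin convex neighborhood of $[b,\alpha]$ contained in $\mathcal U$, it is a uniform limit of polynomials in $1/(\omega-b)$. These may be taken real and without constant term. Each power of $1/(\omega-b)$ is a limit of divided differences of $h\mapsto1/(\omega-h)$ at points $h\downarrow b$. For real $\beta$, the function $\beta/(\omega-h)$ is the limit of $k\log\{(\omega-h+\beta/k)/(\omega-h)\}$ as $k\to\infty$. We can therefore choose the lists so that
\begin{equation}\label{eq:runge}
\Bigl|\log\frac{\omega-\alpha}{\omega-b}+\sum_{j\le J}\log\frac{\omega-h_j'}{\omega-h_j}\Bigr|\le\eps'
\qquad(\omega\in\CC^+\setminus\mathcal U).
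\end{equation}

\emph{Coupling.} Let $x(t)$ and $y(t)$ solve \eqref{eq:dbm} from $D$ and $D'$ with the same Brownian motions. For $t>0$, the difference $\zeta=y-x$ satisfies
\[
\dot\zeta_j=\sum_{k\ne j}c_{jk}(\zeta_k-\zeta_j),\qquad c_{jk}=\frac1{N(x_j-x_k)(y_j-y_k)}=c_{kj}>0 .
\]
So $\sum_j\abs{\zeta_j}$ is nonincreasing, and is at most a constant $M$ independent of $N$. Define $\Phi_t(s)=N\zeta_{\lceil Ns\rceil}(t)$ on $(0,1]$, and put $u(t)=\norm{\Phi_t}_{L^2}^2=N\sum_j\zeta_j^2$. Then
\[
u(0)\le M^2N,\qquad \dot u=-N\sum_{j\ne k}c_{jk}(\zeta_j-\zeta_k)^2\le0 .
\]

Call $t\in[t_0,1]$ regular if both $x(t)$ and $y(t)$ satisfy the quantile bound in Lemma~\ref{lem:goe}(b). By Fubini's theorem, the irregular times have measure $o_p(1)$. Let $\eta\in[(\log N)^{-6},1]$ be a power of two, and split the indices into consecutive blocks of size $\eta N$. The square-root lower bound on the density makes the quantile functions H\"older continuous with exponent $2/3$. At regular times each block therefore has diameter at most $C\eta^{2/3}$, in both $x$ and $y$. Keeping only the pairs within blocks gives
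\begin{equation}\label{eq:nash}
\dot u\le-c\,\eta^{-1/3}\bigl(u-\norm{\Pi_\eta\Phi_t}_{L^2}^2\bigr),
\end{equation}
where $\Pi_\eta$ averages over the dyadic intervals of length $\eta$.

\emph{First stage: $u$ becomes bounded.} We have $\norm{\Pi_\eta\Phi_t}_{L^2}^2\le M^2/\eta$. When $u\ge2M^2$, take the smallest permitted $\eta\ge2M^2/u$. Then \eqref{eq:nash} gives $\dot u\le-c'u\min\{u^{1/3},(\log N)^2\}$. For large $R$, the regular times with $u\ge R$ thus have measure at most
\[
\frac1{c'}\int_R^{M^2N}\Bigl\{u^{-4/3}+\frac1{u(\log N)^2}\Bigr\}du=\frac3{c'}R^{-1/3}+o(1).
\]
So for a large constant $R$, we have $u(t_1)\le R$ with probability tending to one.

\emph{The block averages are small.} Fix $t\in[t_1,t_2]$ and $z\in\CC^+$, and put $\omega=z-tm_t(z)$. Taking imaginary parts in \eqref{eq:pastur} shows that $t\int\abs{\omega-s}^{-2}d\mu(s)<1$, so $\omega\in\CC^+\setminus\mathcal U$. The path $z_s=\omega+sm_t(z)$, $0\le s\le t$, satisfies $\im z_s\ge\im z$. By uniqueness in \eqref{eq:pastur}, $m_s(z_s)=m_t(z)$.

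Let $L_s(z)=\sum_j\{\log(z-y_j(s))-\log(z-x_j(s))\}$, and let $m_s^x$ and $m_s^y$ be the empirical Cauchy transforms of $x(s)$ and $y(s)$. By It\^o's formula, the drift of $\sum_j\log(z-x_j)$ is $-\frac N2m_s^x(z)^2-\frac1{2N}\sum_j(z-x_j)^{-2}$. Since $\partial_zL_s=N(m_s^y-m_s^x)$ and $\sum_j\abs{\zeta_j}\le M$,
\[
d\{L_s(z_s)\}=\Bigl\{m_s(z_s)-\frac{m_s^x(z_s)+m_s^y(z_s)}2\Bigr\}\partial_zL_s(z_s)\,ds+O(1/N)\,ds+d\mathcal M_s .
\]
Here $\abs{\partial_zL_s(z_s)}\le M/(\im z)^2$, and the martingale $\mathcal M$ has quadratic variation $O(1/N)$. Lemma~\ref{lem:goe}(a) and bounded convergence give $L_t(z)=L_0(\omega)+o_p(1)$. By \eqref{eq:runge}, $\abs{L_0(\omega)}\le\eps'$. Since $\sum_j\zeta_j(t)^2=o_p(1)$, Taylor expansion of $L_t$ yields
\[
\Bigl|\sum_j\frac{\zeta_j(t)}{z-x_j(t)}\Bigr|\le\eps'+o_p(1)\qquad\text{for each }z\in\CC^+ .
\]
A continuous, compactly supported $\phi$ is the uniform limit of its Poisson integrals. Taking imaginary parts above and integrating against $\phi$, we get
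\begin{equation}\label{eq:weak}
\Bigl|\sum_j\zeta_j\phi(x_j)\Bigr|\le\eps'\norm\phi_{L^1}+o_p(1).
\end{equation}

Let $\varrho_t$ be the density of $\mu_t$, and let $\chi$ be its quantile function, ordered like the $x_j$. Because $u(t)=O_p(1)$, the sum in \eqref{eq:weak} equals $\langle\Phi_t,\phi\circ\chi\rangle+o_p(1)$. Given a continuous $\varphi$ on $[0,1]$, take $\phi=\varphi\circ\chi^{-1}$ on the support of $\mu_t$, and extend it with arbitrarily small additional $L^1$ norm. Cauchy--Schwarz gives
\[
\abs{\langle\Phi_t,\varphi\rangle}\le C_*\eps'\norm\varphi_{L^2}+o_p(1),\qquad
C_*^2=\sup_{t_0\le t\le1}\int_{\operatorname{supp}\mu_t}\frac{dx}{\varrho_t(x)}<\infty .
\]
The constant $C_*$ depends only on $\mu$ and $t_0$, and not on the lists. Since $\norm{\Phi_t}_{L^2}=O_p(1)$, the inequality extends to every $\varphi\in L^2$. For fixed $\eta$ the range of $\Pi_\eta$ is finite-dimensional, so $\norm{\Pi_\eta\Phi_t}_{L^2}\le C_*\eps'+o_p(1)$.

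\emph{Second stage: $u$ becomes small.} Fix $\eta$. Outside a subset of $[t_1,t_2]$ of measure $o_p(1)$, \eqref{eq:nash} now gives $\dot u\le-c\eta^{-1/3}(u-4C_*^2\eps'^2)$. Recall that $u$ is nonincreasing and $u(t_1)\le R$. For small enough $\eta$, it follows that $u(t_2)\le5C_*^2\eps'^2$ with probability tending to one.

By orthogonal invariance, the two spectra in the statement have the laws of the spectra of
\[
\diag x(t_2)+\sqrt{1-t_2}\,W\qquad\text{and}\qquad\diag y(t_2)+\sqrt{1-t_2}\,W,
\]
with $W$ independent of $(x,y)$. Conditionally on $(x,y)$, these Gaussian matrices are within $\{u(t_2)/(1-t_2)\}^{1/2}$ in total variation. Choose $\eps'$ with $5C_*^2\eps'^2<(1-t_2)\eps^2$.
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d_n\to\infty$ be any sequence of dimensions, and let $\wh\lambda_1,\dots,\wh\lambda_d$ be any estimators based on the full data.
\begin{enumerate}
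\item[(a)] For fixed $i$ and $c<1/2$, there is a sequence of Gaussian models, diffuse at $i$, with
\[
\liminf_{n\to\infty}\Pr\bigl(\abs{\wh\lambda_i-\lambda_i}>c\sigma_i\bigr)\ge1/2 .
\]
\item[(b)] For $c<1$, there is a sequence of Gaussian models, diffuse at $1$, with
\[
\liminf_{n\to\infty}\Pr\Bigl(\max_j\abs{\wh\lambda_j-\lambda_j}>c\sigma\Bigr)\ge1/2 .
\]
\end{enumerate}
\end{theorem}
Along these sequences the $O_p$ terms of Theorems~\ref{thm:lead} and~\ref{thm:all} are negligible. The upper and lower bounds therefore match.
\begin{proof}
Take $D$ and $D'$ from Proposition~\ref{prop:hide}, using (I) for (a) and (II) for (b). Let $O$ be Haar distributed on the orthogonal group. Given $O$, draw $n$ centered Gaussian vectors with covariance $I_N+\sqrt{N/n}\,ODO^\top$.

For fixed $N$ and $O$, the sufficient statistic $\sqrt{n/N}\,(XX^\top/n-I_N)$ converges in total variation to $ODO^\top+W$ as $n\to\infty$. This follows from Stirling's formula in the Wishart density and Scheff\'e's lemma, and it persists after averaging over $O$. The averaged limit is orthogonally invariant, so its spectrum is sufficient. The same holds for $D'$. Thus the two mixtures are within $2\eps$ in total variation for large $n$.

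By a diagonal argument, let $\alpha\to1$, $\eps\to0$, and $N\to\infty$ so slowly with $n$ that this distance tends to zero and $N=o(\min\{n,d_n\})$. In case (a), append $i-1$ independent coordinates of variance $1+\alpha\sqrt{N/n}$. In both cases, fill the remaining dimensions with independent coordinates of variance $d_n^{-1/2}$. The added coordinates have the same law under both mixtures, so the distance is unchanged.

Under both mixtures, $\lambda_1\to1$, and $\sigma_i$ and $\sigma$ are $\{1+o(1)\}\sqrt{N/n}$. The models are therefore diffuse. In (a), the two values of $\lambda_i$ differ by at least $(\alpha-\eps)\sqrt{N/n}$. In (b), the two values of $\lambda_{N/2+1}$ differ by at least $(2\alpha-\eps)\sqrt{N/n}$. For large $n$, no estimate can meet the stated accuracy under both spectra. The two failure probabilities thus sum to at least $1-o(1)$. One of them is at least $1/2-o(1)$, and some value of $O$ does no better than the average.
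\end{proof}

\section{Discussion}\label{sec:discussion}
Table~\ref{tab:constants} collects the constants. The two minimax values are infima, approached as the tuning parameter $\eps$ tends to zero.
\begin{table}[ht]
\centering
\caption{Worst-case error over diffuse sequences under SG-I.}\label{tab:constants}
\small
\begin{tabular}{@{}llc@{}}
\toprule
Target & Procedure & Error\\
\midrule
Fixed $\lambda_i$ & NRM or bNRM & $2\sigma_i$\\
Fixed $\lambda_i$ & best possible (harmonic noise reduction) & $\sigma_i/2$\\
All eigenvalues & best possible (admissible midpoint) & $\sigma$\\
\bottomrule
\end{tabular}
\end{table}

The least favorable spectra have a power-spiked interpretation. After multiplication by $\sqrt d$, they consist of a unit bulk and a slowly growing number of nearly equal spikes of size $d^{1/2}$. This is the boundary exponent singled out by \citet{Nak26}. The lower bounds concern the worst case, and a well separated spike can be estimated more accurately.

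The results also give the constant in the sketching theorem of \citet{SW23} for positive semidefinite matrices of diverging stable rank, when only the sketch is observed. As $\eps\to0$, error $\eps\norm\Sigma_\F$ with probability $3/5$ takes $\{1+o(1)\}\eps^{-2}$ Gaussian rows for the whole spectrum. A quarter as many are necessary and sufficient for the top eigenvalue.

There are two limitations. The constants are asymptotic in $n$, and we have not studied finite-sample performance numerically. Also, while $\wh\lambda_i^H$ is an explicit formula, the tolerance $\rho(\gamma)$ behind $\wh\lambda^*$ comes from a compactness argument. An explicit and efficiently computable estimator with constant $1$ remains to be found.

\section{Conclusion}\label{sec:conclusion}
When the bulk is unknown, one quarter of the worst-case Frobenius error of noise reduction is unavoidable for a leading eigenvalue. Passing from the arithmetic to the harmonic mean of the gaps removes one factor of two, and recentering removes the other. Estimating every eigenvalue doubles the unavoidable error, because an eigenvalue can pass undetected between two clusters almost $2\norm\Sigma_\F/\sqrt r$ apart.

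\begin{thebibliography}{99}
\small
\bibitem[Anderson et al.(2010)]{AGZ10} G. W. Anderson, A. Guionnet, and O. Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem[Andoni and Nguyen(2013)]{AN13} A. Andoni and H. L. Nguyen. Eigenvalues of a matrix in the streaming model. \emph{Proc. SODA}, 2013.
\bibitem[Aoshima and Yata(2018)]{AY18} M. Aoshima and K. Yata. Two-sample tests for high-dimension, strongly spiked eigenvalue models. \emph{Statist. Sinica} 28, 2018.
\bibitem[Bai and Ding(2012)]{BD12} Z. Bai and X. Ding. Estimation of spiked eigenvalues in spiked models. \emph{Random Matrices Theory Appl.} 1, 2012.
\bibitem[Bai and Silverstein(1999)]{BS99} Z. Bai and J. W. Silverstein. Exact separation of eigenvalues of large dimensional sample covariance matrices. \emph{Ann. Probab.} 27, 1999.
\bibitem[Bai and Yin(1988)]{BY88} Z. Bai and Y. Q. Yin. Convergence to the semicircle law. \emph{Ann. Probab.} 16, 1988.
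\bibitem[Baik et al.(2005)]{BBP05} J. Baik, G. Ben Arous, and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 2005.
\bibitem[Batson et al.(2012)]{BSS12} J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.
\bibitem[Belinschi and Nica(2008)]{BN08} S. T. Belinschi and A. Nica. On a remarkable semigroup of homomorphisms with respect to free multiplicative convolution. \emph{Indiana Univ. Math. J.} 57, 2008.
\bibitem[Bourgade et al.(2016)]{BEYY16} P. Bourgade, L. Erd\H{o}s, H.-T. Yau, and J. Yin. Fixed energy universality for generalized Wigner matrices. \emph{Comm. Pure Appl. Math.} 69, 2016.
\bibitem[Chafa\"{\i} and Tikhomirov(2018)]{CT18} D. Chafa\"{\i} and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields} 170, 2018.
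\bibitem[Chen and Li(2026)]{CL26} X. Chen and S. Li. Low-degree hardness rules out eigenvalue tests but not eigenvector tests. arXiv:2611.34728, 2026.
\bibitem[Erd\H{o}s and Yau(2015)]{EY15} L. Erd\H{o}s and H.-T. Yau. Gap universality of generalized Wigner and $\beta$-ensembles. \emph{J. Eur. Math. Soc.} 17, 2015.
\bibitem[Hall et al.(2005)]{HMN05} P. Hall, J. S. Marron, and A. Neeman. Geometric representation of high dimension, low sample size data. \emph{J. R. Stat. Soc. B} 67, 2005.
\bibitem[Jing et al.(2025)]{JLXZZ25} B.-Y. Jing, W. Li, J. Xie, Y. Zhang, and W. Zhou. On convergence rates of spiked eigenvalue estimates: a general study of global and local laws in sample covariance matrices. arXiv:2511.02456, 2025.
\bibitem[Jung and Marron(2009)]{JM09} S. Jung and J. S. Marron. PCA consistency in high dimension, low sample size context. \emph{Ann. Statist.} 37, 2009.
\bibitem[Kong and Valiant(2017)]{KV17} W. Kong and G. Valiant. Spectrum estimation from samples. \emph{Ann. Statist.} 45, 2017.
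\bibitem[Ledoit and Wolf(2015)]{LW15} O. Ledoit and M. Wolf. Spectrum estimation: a unified framework for covariance matrix estimation and PCA in large dimensions. \emph{J. Multivariate Anal.} 139, 2015.
\bibitem[Lee et al.(2016)]{LSSY16} J. O. Lee, K. Schnelli, B. Stetler, and H.-T. Yau. Bulk universality for deformed Wigner matrices. \emph{Ann. Probab.} 44, 2016.
\bibitem[Mestre(2008)]{Mes08} X. Mestre. Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. \emph{IEEE Trans. Inform. Theory} 54, 2008.
\bibitem[Nakayama(2026)]{Nak26} Y. Nakayama. Sub-Gaussian HDLSS principal component analysis: high-probability theory and numerical evidence for NRM, CDM, and block noise reduction. arXiv:2611.29058, 2026.
\bibitem[Onatski et al.(2013)]{OMH13} A. Onatski, M. J. Moreira, and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41, 2013.
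\bibitem[Pastur(1972)]{Pas72} L. A. Pastur. On the spectrum of random matrices. \emph{Theoret. Math. Phys.} 10, 1972.
\bibitem[Rudelson and Vershynin(2013)]{RV13} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem[Srivastava and Vershynin(2013)]{SV13} N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\eps$ moments. \emph{Ann. Probab.} 41, 2013.
\bibitem[Swartworth and Woodruff(2023)]{SW23} W. Swartworth and D. P. Woodruff. Optimal eigenvalue approximation via sketching. \emph{Proc. STOC}, 2023. arXiv:2304.09281.
\bibitem[Yata and Aoshima(2012)]{YA12} K. Yata and M. Aoshima. Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. \emph{J. Multivariate Anal.} 105, 2012.
\bibitem[Yata and Aoshima(2013)]{YA13} K. Yata and M. Aoshima. PCA consistency for the power spiked model in high-dimensional settings. \emph{J. Multivariate Anal.} 122, 2013.
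\end{thebibliography}
\end{document}
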